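\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ca}{\mathcal{C}_\alpha}
\newcommand{\Ma}{\mathcal{M}_\alpha}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\SADD}{\mathrm{SADD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Recursive Quickest Detection of Non-Stationary Changes: A Logarithmic Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

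\begin{abstract}
Quickest change detection is studied when the post-change distribution evolves with the time elapsed since the change. The Cumulative Sum (CuSum) statistic then has no recursion, and its window-limited version needs a memory that grows as the false alarm rate $\alpha$ goes to zero. We ask when a single number, updated by a fixed monotone rule as in Page's procedure, can do as well. A recursion is constructed that infers the age of the change from its own value. It is shown to be asymptotically minimax for changes that strengthen with age, however fast they grow. For changes that move without strengthening, a speed limit is found. Information that one density can extract from many more than $\log|\log\alpha|$ consecutive observations can be collected by one or two monotone recursions. Information that every density misses at all but $o(\log|\log\alpha|)$ observations cannot be collected, even by $\exp(|\log\alpha|^{1/3})$ monotone recursions run in parallel. For an anomaly moving along a line of sensors, these bounds give the exact first-order delay on both sides of the limit: the anomaly is fully usable on one side and useless on the other.
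\end{abstract}

\begin{IEEEkeywords}
Quickest change detection, non-stationary observations, CuSum procedure, recursive procedures, limited memory.
\end{IEEEkeywords}

\section{Introduction}

In quickest change detection (QCD), a monitor watches a stream of observations and must raise an alarm soon after their distribution changes, subject to a limit $\alpha$ on the false alarm rate. Surveys are given in \cite{tnb,survey}. When the observations are i.i.d.\ on each side of the change, Page's CuSum procedure \cite{page} is minimax optimal \cite{lorden,moustakides}. It stores one number and updates it by a fixed rule, under which a larger value now never leads to a smaller value later.

Liang, Tartakovsky and Veeravalli \cite{ltv} allowed the post-change distribution to evolve. Let $g(n)$ be the Kullback--Leibler (KL) divergence accumulated by the first $n$ post-change observations. They gave conditions under which the minimax delay is asymptotically $g^{-1}(|\log\alpha|)$ and is attained by a CuSum procedure with a window of comparable length. They also observed that the recursion for the CuSum statistic breaks down, because the most likely change point can move backward in time.

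That observation concerns one statistic. In this paper we ask the corresponding question about the detection problem itself: \emph{for which non-stationary changes can some monotone scalar recursion attain the optimal delay, and what can such recursions achieve otherwise?}

Earlier work on evolving changes has mostly retained one statistic for each candidate change point. This is so for Lai's window-limited rules \cite{lai}, the regression procedures of Yakir, Krieger and Pollak \cite{ykp}, and the predictive procedures of Huang, Lee and Xie \cite{hlx}, which extend \cite{ltv}. It is also so for the procedure of Brucks, Banerjee and Mishra \cite{bbm} for stochastically growing observations, where efficient computation is left for future work. Recursive procedures are available under additional structure. Zou, Fellouris and Veeravalli \cite{zfv} treat finitely many transient phases with one statistic per phase. Hou et al.\ \cite{hou} obtain recursions from least favorable laws that do not depend on the change point. Adaptive procedures \cite{sparks,lp,xmx} select the post-change density using past data, and we borrow from them the fact that such a selection preserves the false alarm bound. They store an estimate or a window in addition to the detection statistic. The study of memory constraints in testing goes back at least to Hellman and Cover \cite{hc}.

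We know of no earlier characterization of what monotone recursions can achieve in the model of \cite{ltv}. This paper makes four contributions.
\begin{enumerate}
\item We construct a monotone scalar recursion, the \emph{bracket CuSum}, and prove that it is asymptotically optimal under the mean condition of \cite{ltv} and a termwise form of their variance condition (Theorem~\ref{th:grow}).
\item For changes of bounded strength, we prove an upper bound and a lower bound on the delay of monotone recursions. Both are governed by the time scale $\log|\log\alpha|$ (Theorems~\ref{th:slow} and~\ref{th:fast}). The lower bound is our main result. It holds for every monotone update rule and for very large banks of them.
\item For a real Gaussian mean of bounded strength, we show that slow variation is necessary for a monotone recursion to be optimal (Theorem~\ref{th:gauss}).
\item We find the best first-order delay for a moving anomaly on both sides of this time scale (Theorem~\ref{th:move}).
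\end{enumerate}

Section~\ref{sec:model} gives the model, the known bounds and the new procedure. Section~\ref{sec:grow} treats strengthening changes, and Section~\ref{sec:speed} establishes the speed limit. Section~\ref{sec:app} contains the application and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Information Bounds and Monotone Recursions}
\label{sec:model}

Let $p_0,p_1,p_2,\dots$ be known positive densities with respect to a common measure. Under $\Pb_\nu$ the observations $X_1,X_2,\dots$ are independent, with density $p_0$ for $n<\nu$ and $p_{n-\nu+1}$ for $n\ge\nu$. We call $n-\nu+1$ the \emph{age} of $X_n$. Under $\Pb_\infty$ there is no change. Let $\Fc_n=\sigma(X_1,\dots,X_n)$, write $\av{f}{t}=\int fp_t$, and put
\[
Z_j=\log\frac{p_j}{p_0},\qquad I_j=\av{Z_j}{j}\in(0,\infty),\qquad g(n)=\sum_{j=1}^nI_j .
\]
The function $g$ is interpolated linearly between integers. The delay measures of Lorden \cite{lorden} and Pollak \cite{pollak} are
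\begin{align*}
\WADD(\tau)&=\sup_{\nu\ge1}\operatorname{ess\,sup}\E_\nu[(\tau-\nu+1)^+\mid\Fc_{\nu-1}],\\
\SADD(\tau)&=\sup_{\nu\ge1}\E_\nu[\tau-\nu+1\mid\tau\ge\nu]\le\WADD(\tau).
\end{align*}
Let $\Ca=\{\tau:\E_\infty\tau\ge1/\alpha\}$. Throughout, $b=|\log\alpha|$ and $\alpha\to0$.

\subsection{Known Results without a Memory Constraint}

We use the following fact from \cite[proof of Th.~1]{lai}. For $\tau\in\Ca$ and a positive integer $m<1/\alpha$, there is $\nu$ such that
\begin{equation}\label{eq:lai}
\Pb_\infty\{\tau\ge\nu\}>0,\qquad \Pb_\infty\{\tau<\nu+m\mid\tau\ge\nu\}\le m\alpha .
\end{equation}
For this $\nu$, $n\le m$ and $\delta\in(0,1)$, a change of measure gives
\begin{equation}\label{eq:com}
\Pb_\nu\{\tau<\nu+n\mid\tau\ge\nu\}\le m\alpha^\delta+\Pb_1\Big\{\sum_{t\le n}Z_t(X_t)>(1-\delta)b\Big\}.
\end{equation}
Suppose that $\inf_jI_j>0$, that $g$ is convex or Lipschitz, and that the sum in \eqref{eq:com} has variance $o(g(n)^2)$. Taking $m=n=\lfloor g^{-1}((1-2\delta)b)\rfloor$, applying Chebyshev's inequality and letting $\delta\to0$ yields the bound of \cite{ltv}:
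\begin{equation}\label{eq:lb}
\inf_{\tau\in\Ca}\SADD(\tau)\ge g^{-1}(b)(1+o(1)).
\end{equation}
The CuSum procedure for this model is
\[
\tau_C=\inf\Big\{n:\max_{k\le n}\sum_{i=k}^nZ_{i-k+1}(X_i)\ge b\Big\}.
\]
It belongs to $\Ca$ \cite{ltv}, and its delay is at most the first passage time of the sum in \eqref{eq:com} over $b$. It therefore attains \eqref{eq:lb} when, for example, the summands have bounded second moments and $\inf_jI_j>0$.

\subsection{Monotone Charts and the Bracket CuSum}

\begin{definition}
A \emph{monotone chart} consists of a measurable real function $F(w,x)$ that is nondecreasing in $w\in\mathbb R$, a threshold $h$, and an initial value $W_0<h$. It computes $W_n=F(W_{n-1},X_n)$ and raises an alarm when $W_n\ge h$. A \emph{bank} is a finite set of charts run on the same data, and it stops at the first alarm. We write $\Ma(k)$ for the set of stopping times in $\Ca$ given by banks of at most $k$ charts.
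\end{definition}

The charts may depend in any way on the model and on $\alpha$. The classical CuSum, Shiryaev--Roberts, Shewhart and one-sided exponentially weighted moving average charts are all monotone. Some restriction on $F$ is needed, since the digits of one real number can store the whole sample. The charts in a bank do not communicate and do not know $n$.

Our construction uses positive densities $q_1,q_2,\dots$ and cutpoints $0=c_1<c_2<\cdots\to\infty$. Let $\iota(y)=\min\{j:y\le c_j\}$ be the \emph{bracket} that contains $y$. The \emph{bracket CuSum} is
\begin{equation}\label{eq:bracket}
W_0=0,\qquad W_n=G(W_{n-1},X_n)^+,\qquad G(w,x)=\log\int_{-\infty}^w e^y\,\frac{q_{\iota(y)}(x)}{p_0(x)}\,dy .
\end{equation}
The integral is a sum of $\iota(w)$ terms. If all the $q_j$ coincide, \eqref{eq:bracket} is Page's recursion.

One can view $e^w$ as a capital that is divided into brackets, with the part in bracket $j$ staked on $q_j$. Most of the capital lies within a bounded distance of $w$ on the logarithmic scale, so the value of the statistic selects the density and serves as a clock. The lower brackets keep their own densities, so a clock that runs ahead does no harm: $G$ is increasing in $w$. By Jensen's inequality,
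\begin{equation}\label{eq:jensen}
G(w,x)\ge w+\int_0^\infty e^{-\xi}\log\frac{q_{\iota(w-\xi)}(x)}{p_0(x)}\,d\xi .
\end{equation}

\begin{lemma}\label{lem:fa}
A bank of $k$ bracket CuSums with common threshold $h>0$ has $\E_\infty\tau\ge e^h/k$ and $\WADD(\tau)=\E_1\tau$.
\end{lemma}

We also need two elementary estimates.

\begin{lemma}\label{lem:elem}
(a) Let $W_n\ge0$ be adapted. Suppose that $W_n\ge W_{n-1}+a+\zeta_n$ whenever $W_{n-1}<h$, where $a>0$ and the $\zeta_n$ are martingale differences with conditional variance at most $s^2$. Then the expected time to reach $[h,\infty)$ is at most $2\lceil 2h/a+8s^2/a^2\rceil$.

(b) For all $\eps,C>0$ there is $\theta\in(0,1/4]$ such that $\E Y\le-\eps$ and $\E e^{|Y|/2}\le C$ imply $\E e^{\theta Y}\le1-\theta\eps/2$.
\end{lemma}

\section{An Asymptotically Optimal Recursion for Strengthening Changes}
\label{sec:grow}

\begin{assumption}\label{as:grow}
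There are finite numbers $s_j^2=o(g(j)^2/j)$ with the following property. If $t\ge j$ and $X$ has density $p_t$, then $Z_j(X)$ stochastically dominates some random variable with mean $I_j$ and variance at most $s_j^2$.
\end{assumption}

The assumption holds if $\av{Z_j}{t}\ge I_j$ and the variance of $Z_j$ under $p_t$ is at most $s_j^2$, for all $t\ge j$. The first of these conditions is the mean condition of \cite[Lemma~II.1]{ltv}. The second is a termwise, and thus somewhat stronger, form of the variance condition there.

The assumption gives $I_j\le\av{Z_j}{t}\le I_t$ for $j\le t$, so $g$ is convex and $g(j)/j$ is nondecreasing. For $t=j$ the two variables being compared have the same mean, and hence the same law. The sum in \eqref{eq:com} therefore has variance at most $\sum_{j\le n}s_j^2=o(g(n)^2)$, and \eqref{eq:lb} applies.

\begin{example}
Let $p_0=\mathcal N(0,1)$ and $p_j=\mathcal N(\mu_j,1)$, where $\mu_j$ is any positive nondecreasing sequence. Take $s_j^2=2I_j$. If $I_j$ is bounded, then $g(j)^2/j\to\infty$. Otherwise $g(j)/j\to\infty$, while $I_j\le g(j)$. In both cases Assumption~\ref{as:grow} holds. This covers the exponential mean-change model of \cite{ltv}, after shifting the age by one because its first post-change observation has density $p_0$.
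\end{example}

\begin{theorem}\label{th:grow}
Let Assumption~\ref{as:grow} hold, and let $\tau_B$ be the bracket CuSum with $q_j=p_j$, $c_j=g(j-1)$ and threshold $b$. Then $\tau_B\in\Ma(1)$ and
\[
\WADD(\tau_B)\sim\inf_{\tau\in\Ca}\SADD(\tau)\sim g^{-1}(b).
\]
\end{theorem}

\begin{proof}
Let $S(n)$ be the supremum, over all starting ages and all nonnegative starting values, of the expected time until $W\ge g(n)$. By Lemma~\ref{lem:fa} and \eqref{eq:lb}, it suffices to prove that $\limsup S(n)/n\le1$.

\emph{Step 1: one update.} For $w\ge0$ we have $\iota(w)=\lceil g^{-1}(w)\rceil+1$. Put
\[
d(w)=\int_0^\infty e^{-\xi}I_{\iota(w-\xi)}\,d\xi,\qquad \sigma(w)=\int_0^\infty e^{-\xi}s_{\iota(w-\xi)}\,d\xi .
\]
Let $X$ have age at least $\iota(w)$. On an enlarged probability space, each $Z_j(X)$ with $j\le\iota(w)$ is at least $I_j$ plus a centered variable of variance at most $s_j^2$. By \eqref{eq:jensen} and Minkowski's inequality,
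\begin{equation}\label{eq:step}
G(w,X)\ge w+d(w)+\zeta,\qquad \E\zeta=0,\quad \E\zeta^2\le\sigma(w)^2 .
\end{equation}
After $n+1$ steps this bound applies to every $w<g(n)$. Hence $S(n)<\infty$ by Lemma~\ref{lem:elem}(a).

Write $s_j=\eta_jg(j)/\sqrt j$ with $\eta_j\to0$, and let $x=g^{-1}(w)$. For $j\le x$ we have $g(j)\le jw/x$, so $s_j\le\eta_j\sqrt j\,w/x=o(w/\sqrt x)$, uniformly in $j$. For $x<j\le\iota(w)$ we have $g(j)\le w+2I_j$, so $s_j\le\eta_j(w+2I_j)/\sqrt x$. Averaging over $\xi$ gives
\begin{equation}\label{eq:noise}
\frac{\sigma(w)^2}{(w+d(w))^2}=o\Big(\frac1{g^{-1}(w)}\Big),\qquad w\to\infty .
\end{equation}

\emph{Step 2: a moving barrier.} Fix $\kappa\in(1/4,1)$ and $\delta\in(0,1/2)$, and set
\[
u_t=g(\kappa^2t)/\kappa,\qquad t_0=\lceil\delta n\rceil,\qquad t_1=\lceil n/\kappa^2\rceil .
\]
By convexity, $u_t\le g(t)$ and $u_{t+1}-u_t\le\kappa I_{\lceil\kappa^2t\rceil+1}$. Every $y\ge\kappa u_t$ has $\iota(y)\ge\lceil\kappa^2t\rceil+1$. So, for large $t$ and $w\ge\sqrt\kappa\,u_t$,
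\begin{equation}\label{eq:drift}
d(w)\ge\big(1-e^{-(\sqrt\kappa-\kappa)u_t}\big)I_{\lceil\kappa^2t\rceil+1}\ge u_{t+1}-u_t .
\end{equation}

Suppose that $W\ge g(t_0)$ at some instant when the age is at least $t_0$. Relabel that instant as time $t_0$, so that $X_t$ has age at least $t$. We claim that $W_{t_1}\ge g(n)$ with probability $1-o(1)$, uniformly in the starting age and value.

Let $D_t=(1-W_t/u_t)^+$, so that $D_{t_0}=0$. Then $D_t^2=\phi(W_t/u_t)$ for the nonincreasing function $\phi(y)=\min\{1,((1-y)^+)^2\}$. For $y>0$ and real $z$,
\begin{equation}\label{eq:phi}
\phi(y+z)\le\phi(y)+\phi'(y)z+4z^2/y^2 .
\end{equation}
For $y\le2$ this holds because $((1-y)^+)^2$ has a $2$-Lipschitz derivative. For $y>2$ it holds because $\phi(y+z)=0$ unless $|z|>y/2$.

Suppose that $D_t\le1-\sqrt\kappa$, and put $w=\min(W_t,u_t)=(1-D_t)u_t$. Then $\iota(w)\le t+1$, so monotonicity and \eqref{eq:step} give $W_{t+1}\ge w+d(w)+\zeta$. By \eqref{eq:drift}, the number $y=(w+d(w))/u_{t+1}$ is at least $1-D_t$. Apply \eqref{eq:phi} with $z=\zeta/u_{t+1}$, and then \eqref{eq:noise} with $g^{-1}(w)\ge\kappa^2t$. This gives
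\[
\E[D_{t+1}^2\mid\Fc_t]\le D_t^2+o(1/t),
\]
where the error term is deterministic. Now stop at the first time that $D_t>1-\sqrt\kappa$. The probability that this happens by time $t_1$ is at most $(1-\sqrt\kappa)^{-2}\sum_{t=t_0}^{t_1}o(1/t)=o(1)$. If it does not happen, then $W_{t_1}\ge\sqrt\kappa\,u_{t_1}\ge g(n)$. This proves the claim.

\emph{Step 3: iteration.} From any start, wait $t_0$ steps, then wait until $W\ge g(t_0)$, and then take $t_1-t_0$ further steps. The claim gives
\[
S(n)\le t_1+S(t_0)+o(1)S(n).
\]
For large $n$ it follows that $S(n)/n\le2\kappa^{-2}+2\delta S(t_0)/t_0$, so $S(n)/n$ is bounded by induction. Taking upper limits in the display gives $\limsup S(n)/n\le\kappa^{-2}(1-\delta)^{-1}$. Let $\kappa\to1$ and $\delta\to0$.
\end{proof}

\section{A Speed Limit for Changes of Bounded Strength}
\label{sec:speed}

Under Assumption~\ref{as:grow}, a density that was correct at an earlier age remains at least as useful later. We now consider changes for which it may go out of date. Call a density $q$ \emph{$B$-regular} if $\av{e^{2|\log(q/p_0)|}}{0}\le B$.

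\begin{assumption}\label{as:bdd}
There is $B<\infty$ such that every $p_t$ is $B$-regular.
\end{assumption}

The information that a density $q$ extracts from an observation of age $t$ is
\[
J_t(q)=\av{\log(q/p_0)}{t}=I_t-D(p_t\|q).
\]
Let $v_1,v_2,\dots$ be numbers with $0<v_-\le v_t\le v_+<\infty$, and let $V(n)=\sum_{t\le n}v_t$, interpolated linearly. The next two theorems say when $V$ takes the place of $g$ for monotone charts.

\subsection{Information That Persists Can Be Collected}

\begin{theorem}\label{th:slow}
Let Assumption~\ref{as:bdd} hold. Suppose that there are $B$-regular densities $q_j$ and integers $L_j\ge0$ with $L_j/\log j\to\infty$ such that
\begin{equation}\label{eq:slow}
J_t(q_j)\ge v_t\qquad\text{whenever } j\le t\le j+L_j .
\end{equation}
(a) If $\inf_{j\le t}J_t(q_j)>0$, then $\inf_{\tau\in\Ma(1)}\WADD(\tau)\le V^{-1}(b)(1+o(1))$.

\noindent(b) If $\inf_tJ_t(\bar q)>0$ for some $B$-regular $\bar q$, then the same bound holds for $\Ma(2)$.
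\end{theorem}

\begin{proof}
Fix $\kappa\in(0,1)$, and let $t_0=\lceil\sqrt b\rceil$ and $h=b+\log2$. Use the bracket CuSum with threshold $h$, brackets indexed by $j\ge t_0$, densities $q_j$, and cutpoints $c_j=\kappa(V(j)-V(t_0))$. In case (b), add Page's CuSum for $\bar q$ with the same threshold. By Lemma~\ref{lem:fa}, the resulting $\tau$ is in $\Ca$, and we only need to bound $\E_1\tau$.

For $t\ge t_0$ let $D_t=(c_t-W_t)^+$, so that $D_{t_0}=0$. Put $w=\min(W_{t-1},c_{t-1})$. Monotonicity and \eqref{eq:jensen} give
\[
D_t\le(D_{t-1}+\kappa v_t-Y_t)^+,\qquad Y_t=\int_0^\infty e^{-\xi}\log\frac{q_{\iota(w-\xi)}(X_t)}{p_0(X_t)}\,d\xi .
\]
By the Cauchy--Schwarz inequality, $\av{e^{|\log(q_j/p_0)|}}{t}\le B$. Hence $|J_t(q_j)|\le\log B$ and $\E_1[e^{|Y_t|}\mid\Fc_{t-1}]\le B$. Take $\theta$ from Lemma~\ref{lem:elem}(b) with $\eps=(1-\kappa)v_-/2$ and $C=Be^{v_+}$, and set $R=(2/\theta)\log b$.

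Suppose that $D_{t-1}\le R$. For $\xi\le R$, the index $j=\iota(w-\xi)$ satisfies $j\le t-1$ and $c_j\ge c_{t-1}-2R$. Thus $t-j\le1+2R/(\kappa v_-)$. Since $j\ge\sqrt b$, this is at most $L_j$ for large $b$. By \eqref{eq:slow},
\[
\E_1[Y_t\mid\Fc_{t-1}]\ge(1-e^{-R})v_t-e^{-R}\log B\ge\kappa v_t+\eps .
\]
It follows that $\E_1[e^{\theta D_t}\mid\Fc_{t-1}]\le1+e^{\theta D_{t-1}}$ on $\{D_{t-1}\le R\}$.

Let $t_1$ be the first $t$ with $c_t\ge h+R$. Then
\[
t_1\le V^{-1}(b)+(\kappa^{-1}-1)b/v_-+o(b).
\]
By optional stopping, $D_t$ exceeds $R$ by time $t_1$ with probability at most $(1+t_1)e^{-\theta R}=O(1/b)$. If it does not, then $W_{t_1}\ge h$.

If there is no alarm by time $t_1$, the expected remaining time is $O(b)$ by Lemma~\ref{lem:elem}(a). In case (a) we apply the lemma to the bracket CuSum, using \eqref{eq:jensen} and the fact that all brackets below $h$ have index at most $t_1$. In case (b) we apply it to the second chart. Hence $\E_1\tau\le t_1+O(1)$. Since $V^{-1}(b)\ge b/v_+$, letting $\kappa\to1$ completes the proof.
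\end{proof}

\begin{example}\label{ex:slow}
Let $p_0=\mathcal N(0,1)$ and $p_t=\mathcal N(\mu_t,1)$, with $0<\sup\mu_t<2\inf\mu_t$ and $|\mu_{t+1}-\mu_t|=o(1/\log t)$. Take $q_j=p_j$. Then
\[
J_t(p_j)=\mu_j(\mu_t-\mu_j/2)=I_t-(\mu_t-\mu_j)^2/2
\]
is bounded away from zero. If $L_j/\log j$ diverges slowly enough, \eqref{eq:slow} holds with $v_t=I_t-o(1)$. So one monotone chart is asymptotically optimal, although the mean may rise and fall forever.
\end{example}

\subsection{Information That Does Not Persist Is Lost}

For $\eps>0$ define
\[
K_\eps(n)=\sup_q\#\{t\le n:J_t(q)>v_t+\eps\},
\]
where the supremum is over all positive densities.

\begin{theorem}\label{th:fast}
Let Assumption~\ref{as:bdd} hold, and suppose that $K_\eps(n)=o(\log n)$ for every $\eps>0$. Then, for any $k_\alpha\le\exp(b^{1/3})$,
\[
\inf_{\tau\in\Ma(k_\alpha)}\SADD(\tau)\ge V^{-1}(b)(1+o(1)).
\]
\end{theorem}

The idea is as follows. On a suitable scale, the increments of any monotone chart are bounded by the log-likelihood ratios of only $O(b)$ densities. To gain on the rate $v_t$, the chart must be at a level whose density suits the current age. A short run of uninformative observations destroys this alignment for good, and among order $b$ observations such a run almost certainly occurs.

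Fix $\eps\in(0,1/4)$. We let each chart continue to run after its alarm. Let $T_w$ be the time that the chart takes to reach $[h,\infty)$ from $w$, with $T_w=0$ for $w\ge h$. The scale we use is
\begin{equation}\label{eq:U}
U(w)=\log\big(1+\alpha^{-1}\E_\infty e^{-\eps T_w}\big).
\end{equation}
The function $U$ is nondecreasing, takes values in $[0,b+1]$, and is at least $b$ on $[h,\infty)$. We call $\mathcal W_i=\{w:i\eps\le U(w)<(i+1)\eps\}$ the $i$th \emph{cell}.

\begin{lemma}\label{lem:U}
(a) For every $w$, $\av{e^{U(F(w,\cdot))}}{0}\le e^{U(w)+\eps}$.

(b) Let $\tau\in\Ca$ come from a bank with statistics $W^{(l)}$ and scales $U_l$. Take $\nu$ from \eqref{eq:lai} with $m=\lceil b/\eps\rceil$. Then
\[
\E_\nu\Big[\max_l\exp U_l\big(W^{(l)}_{\nu-1}\big)\,\Big|\,\tau\ge\nu\Big]\le m+2 .
\]

(c) For each nonempty cell there is a density $q_i\ge\eps p_0/2$ such that
\[
U(F(w,x))-U(w)\le\log\frac{q_i(x)}{p_0(x)}+3\eps\qquad\text{for all } w\in\mathcal W_i\text{ and all }x .
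\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Let $n$ be the largest integer with $V(n)+5\eps n\le(1-2\eps)b$. Then $n\le b/v_-$. Below, the constants $C,C_1,\dots$ depend only on $\eps$, $B$ and $v_\pm$, and all estimates are uniform over charts.

\emph{Step 1: reduction to one chart.} Let $\Pb$ be the law of one chart that starts from a value with $U(W_0)\le\eps b$ and receives observations of ages $1,2,\dots$. We will prove that
\begin{equation}\label{eq:goal}
\Pb\{\text{alarm by time }n\}\le\exp\big(-b^{1/2-o(1)}\big).
\end{equation}
By Lemma~\ref{lem:U}(b) and Markov's inequality, all charts of the bank have $U_l\le\eps b$ at time $\nu-1$ with conditional probability $1-o(1)$. A union bound over the $k_\alpha$ charts then shows that \eqref{eq:goal} implies $\SADD(\tau)\ge n(1-o(1))$. Moreover, $n\ge V^{-1}(b)-O(\eps b)$, with an implied constant that depends only on $v_-$. Letting $\eps\to0$ gives the theorem.

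\emph{Step 2: tuned pairs.} Call a pair $(i,t)$ with $t\le n$ \emph{tuned} if $J_t(q_i)>v_t+\eps$. There are at most $1+(b+1)/\eps$ nonempty cells, and each belongs to at most $K_\eps(n)$ tuned pairs. So the number of tuned pairs is $o(b\log b)$.

Let $Y_t=U(W_t)-V(t)-5\eps t$. Then $Y_0\le\eps b$, and an alarm at a time $t\le n$ forces $Y_t\ge2\eps b$. If $W_{t-1}\in\mathcal W_i$, Lemma~\ref{lem:U}(c) gives
\[
Y_t-Y_{t-1}\le\Delta_{i,t}(X_t),\qquad \Delta_{i,t}=\log(q_i/p_0)-v_t-2\eps .
\]
The mean of $\Delta_{i,t}$ is at most $-\eps$ under $p_0$. The same is true under $p_t$ if $(i,t)$ is not tuned. Also $\av{e^{|\log(q_i/p_0)|}}{0}\le1+2/\eps$. By the Cauchy--Schwarz inequality, $e^{|\Delta_{i,t}|/2}$ therefore has mean at most some $C\ge1$ under both $p_0$ and $p_t$. Lemma~\ref{lem:elem}(b) gives $\theta>0$ and $\rho<1$ such that
\begin{equation}\label{eq:mgf}
\av{e^{\theta\Delta_{i,t}}}{0}\le\rho,\qquad
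\av{e^{\theta\Delta_{i,t}}}{t}\le
\begin{cases}\rho&\text{if $(i,t)$ is not tuned},\\ C&\text{always}.\end{cases}
\end{equation}

Give the pair $(i,t)$ the position $y(i,t)=i\eps-V(t-1)-5\eps(t-1)$. Thus $W_{t-1}\in\mathcal W_i$ means that $y(i,t)\le Y_{t-1}<y(i,t)+\eps$. For an integer $k$ let
\[
\Gamma_k=\sum_{(i,t)\text{ tuned}:\;y(i,t)>k-1}e^{-\theta(y(i,t)-k)} .
\]
Each tuned pair contributes at most $e^\theta/(1-e^{-\theta})$ to the sum of all the $\Gamma_k$. Hence
\begin{equation}\label{eq:sum}
\sum_{k\in\mathbb Z}\Gamma_k=o(b\log b).
\end{equation}

\emph{Step 3: the chance of being held near level $k$.} Let $C_1=C/(1-\rho)$ and $R=\theta^{-1}\log(2nC_1)$. We claim that, starting at any time $s\le n$ from any state with $Y_s\le k$, the event
\[
A=\{Y_t\le k+R\text{ for all }s\le t\le n\}
\]
satisfies
\begin{equation}\label{eq:block}
\Pb(A)\ge\tfrac14e^{-C_2\Gamma_k}.
\end{equation}

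Define a second law $\Qb$ for $X_{s+1},\dots,X_n$ as follows. Draw $X_t$ from $p_0$ if $Y_{t-1}>k$ and the cell of $W_{t-1}$ forms a tuned pair with $t$. Otherwise draw it from $p_t$. Treating the cases $Y_{t-1}>k$ and $Y_{t-1}\le k$ separately in \eqref{eq:mgf}, we get
\[
\E_\Qb e^{\theta(Y_t-k)}\le\rho\,\E_\Qb e^{\theta(Y_{t-1}-k)}+C .
\]
By induction the left side is at most $C_1$. Thus
\begin{equation}\label{eq:tail}
\Qb\{Y_t\ge y\}\le C_1e^{-\theta(y-k)}\qquad\text{for all }y\text{ and }s\le t\le n ,
\end{equation}
and a union bound gives $\Qb(A)\ge1/2$.

A draw from $p_0$ at the pair $(i,t)$ requires $y(i,t)>k-1$ and $Y_{t-1}\ge y(i,t)$. By \eqref{eq:tail}, the expected number of such draws is at most $C_1\Gamma_k$. Since $D(p_0\|p_t)\le\log B$, the chain rule gives $D(\Qb\|\Pb)\le C_1\Gamma_k\log B$. The data processing inequality gives
\[
D(\Qb\|\Pb)\ge\Qb(A)\log\frac1{\Pb(A)}-\log2 .
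\]
These two bounds prove \eqref{eq:block}, with $C_2=2C_1\log B$.

\emph{Step 4: many levels.} Let $\Lambda=\lceil\sqrt b\rceil$, which exceeds $R$ for large $b$. By \eqref{eq:sum}, at least half of the integers $k$ in $[\eps b,2\eps b-2\Lambda]$ satisfy a common bound $\Gamma_k=o(\log b)$. Among them choose $k_1<\dots<k_r$ with gaps at least $2\Lambda$ and $r\ge\eps\sqrt b/7$. At these levels the right side of \eqref{eq:block} is at least some $\pi=b^{-o(1)}$.

Let $\sigma_j$ be the first time that $Y_t>k_j+R$. Let $E_j=\{\sigma_j\le n,\ Y_{\sigma_j}\le k_{j+1}\}$, with $k_{r+1}=\infty$. Applying \eqref{eq:block} at the times $0,\sigma_1,\dots,\sigma_{r-1}$ gives
\[
\Pb(E_1\cap\dots\cap E_r)\le(1-\pi)^r .
\]
If there is an alarm by time $n$ and no increment of $Y$ up to time $n$ exceeds $\Lambda$, then all the $E_j$ occur. By \eqref{eq:mgf}, some increment exceeds $\Lambda$ with probability at most $nCe^{-\theta\Lambda}$. The probability of an alarm is therefore at most $e^{-\pi r}+nCe^{-\theta\Lambda}$. This proves \eqref{eq:goal}.
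\end{proof}

\begin{remark}
Monotonicity is used only to obtain one density per cell. The theorem therefore also holds for banks of arbitrary time-invariant machines with $O(b)$ states each. In that case one treats every state as a separate cell.
\end{remark}

\subsection{A Necessary Condition for Real Gaussian Observations}

Theorem~\ref{th:fast} is informative when the post-change distribution does not keep returning to the same places. A bounded real mean does return. The scale $U$ nevertheless gives a partial converse to Example~\ref{ex:slow}.

\begin{theorem}\label{th:gauss}
Let $p_0=\mathcal N(0,1)$ and $p_t=\mathcal N(\mu_t,1)$, with $0<\inf|\mu_t|\le\bar\mu=\sup|\mu_t|<\infty$. If $\inf_{\tau\in\Ma(1)}\SADD(\tau)\sim g^{-1}(b)$, then $n^{-1}\sum_{t\le n}|\mu_{t+1}-\mu_t|\to0$. In particular, no monotone chart is asymptotically optimal for a nonconstant periodic mean of this kind.
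\end{theorem}

\begin{proof}
Fix $\delta>0$. It suffices to show that $\mathcal J=\{t:|\mu_{t+1}-\mu_t|\ge\delta\}$ has density zero. Take asymptotically optimal charts, and take $U$ and $\nu$ as in Lemma~\ref{lem:U}, with $\eps<\inf I_t$. Work under $\Pb_\nu\{\cdot\mid\tau\ge\nu\}$ and index time by age. Let $T=\tau-\nu+1$ and $N=g^{-1}(b)$.

By \eqref{eq:com}, $\E(N-T)^+=o(N)$. Since $\E T\le N+o(N)$, we have $\E|T-N|=o(N)$, and hence $\E g(T)=b+o(N)$. Put
\[
r(w,t,x)=U(F(w,x))-U(w)-\eps-Z_t(x).
\]
Wald's identity, the bound $U(W_T)\ge b$, and Lemma~\ref{lem:U}(b) with Jensen's inequality give
\[
-\E\sum_{t\le T}r(W_{t-1},t,X_t)\le\E g(T)+\eps\E T-b+\log(m+2)\le\eps N+o(N).
\]
By Lemma~\ref{lem:U}(a), $\av{e^r}{t}\le1$. Hence $-\av{r}{t}\ge\av{e^r-1-r}{t}$. The last integrand is nonnegative, and it is at least $1/e$ where $|r|>1$.

Call $(w,t)$ \emph{good} if the set $\{x:|r(w,t,x)|>1\}$ has $p_t$-probability at most $\gamma$, where $\gamma\le1/4$ is chosen below. Let $B_t$ be the event that $T\ge t$ and $(W_{t-1},t)$ is not good. We have shown that
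\begin{equation}\label{eq:bad}
\sum_t\Pb(B_t)\le(e/\gamma)\eps N+o(N).
\end{equation}

Choose $M$, depending only on $\bar\mu$, such that $|Z_t|\le M-2$ with $p_t$-probability at least $3/4$. From a good pair $(w,t)$, the next state $w'$ satisfies $|U(w')-U(w)|\le M$ with probability at least $1/2$. We claim that if $t\in\mathcal J$, then $(w',t+1)$ is not good for any such $w'$.

Let $x_0=\bar\mu+(M+2)/\delta$. The linear function $Z_{t+1}-Z_t$ exceeds $M+2$ on one of the intervals $(x_0,x_0+1)$ and $(-x_0-1,-x_0)$, and it is below $-M-2$ on the other. All the $p_t$ are uniformly bounded below on these intervals. Suppose that both pairs are good. If $\gamma=\gamma(\bar\mu,\delta)$ is small enough, each interval contains a point $x$ with $|r(w,t,x)|\le1$ and $|r(w',t+1,x)|\le1$. At these two points $U(F(w',x))-U(F(w,x))$ has opposite strict signs. This contradicts monotonicity and proves the claim.

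It follows that $\Pb\{T\ge t\}\le\Pb(B_t)+2\Pb(B_{t+1})+2\Pb\{T=t\}$ for $t\in\mathcal J$. Summing over $\mathcal J$ and using \eqref{eq:bad} gives $|\mathcal J\cap[1,N]|\le(3e/\gamma)\eps N+o(N)$. Since $\gamma$ does not depend on $\eps$, we may let $\eps\to0$.
\end{proof}

\section{Application: An Anomaly Moving Along a Line of Sensors}
\label{sec:app}

Detection of an anomaly that moves through a network is studied in \cite{rzv}. We consider a version in which the route and the timetable are known, and only the starting time is not.

Each observation has independent unit-variance Gaussian coordinates $0,1,2,\dots$, all centered before the change. After the change, coordinate $0$ has mean $\beta_0>0$ permanently. In addition, an anomaly visits the coordinates $1,2,\dots$ in order. It stays at coordinate $k$ for $\ell_k\ge1$ steps, during which that coordinate has mean $\beta>0$. We assume that $\ell_k$ is nondecreasing, and we take the pre-change law as the reference measure.

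Assumption~\ref{as:bdd} holds, and $g(n)=n(\beta_0^2+\beta^2)/2$. The unrestricted minimax delay is thus asymptotically $2b/(\beta_0^2+\beta^2)$ for every timetable. For monotone charts the timetable decides the answer. Let $\mathsf D_\alpha(k)$ be the infimum over $\Ma(k)$ of either $\WADD$ or $\SADD$.

\begin{theorem}\label{th:move}
Let $2\le k_\alpha\le\exp(b^{1/3})$. Then
\[
\mathsf D_\alpha(k_\alpha)\sim
\begin{cases}
\dfrac{2b}{\beta_0^2+\beta^2}&\text{if }\ell_k/\log k\to\infty,\\[3mm]
\dfrac{2b}{\beta_0^2}&\text{if }\ell_k/\log k\to0 .
\end{cases}
\]
The second statement also holds for $k_\alpha=1$. So does the first, provided that $\beta<\beta_0$.
\end{theorem}

\begin{proof}
Let $\bar q$ be the density under which only coordinate $0$ is shifted. Then $J_t(\bar q)=\beta_0^2/2$ for all $t$.

Suppose first that $\ell_k/\log k\to\infty$. The sum $N_k=\ell_1+\dots+\ell_k$ is at most $k\ell_k$, so $\ell_k/\log N_k\to\infty$. Choose nondecreasing integers $L_j=o(j)$ such that $L_j/\log j\to\infty$ and $L_{N_k}=o(\ell_k)$. Put $q_j=p_j$ if the anomaly does not move during the ages $j,\dots,j+L_j$, and $q_j=\bar q$ otherwise. Let $v_t$ be the minimum of $J_t(q_j)$ over the $j$ with $j\le t\le j+L_j$.

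We always have $v_t\ge\beta_0^2/2$. We have $v_t=I_t$ unless the anomaly moves within $L_t$ steps of age $t$. Among the first $n$ ages, the $k$th stay contains at most $2L_{\min(N_k,n)}+2$ such exceptions, and there are $o(n)$ in total. Hence $V(n)\sim g(n)$. Theorem~\ref{th:slow}(b) and \eqref{eq:lb} give the first statement. If $\beta<\beta_0$, then $J_t(q_j)\ge(\beta_0^2-\beta^2)/2>0$ for all $j$ and $t$, so Theorem~\ref{th:slow}(a) applies.

Now suppose that $\ell_k/\log k\to0$, and take $v_t=\beta_0^2/2$. Let $q$ satisfy $J_t(q)>v_t+\eps$ at $M$ ages at which the anomaly occupies $M$ different coordinates. Let $\bar p$ be the average of the corresponding densities $p_t$. Then
\[
\frac{\beta_0^2}2+\eps<\int\bar p\log\frac q{p_0}\le D(\bar p\|p_0)\le\frac{\beta_0^2}2+\frac{e^{\beta^2}-1}M .
\]
In the last step, the KL divergence of the coordinates $k\ge1$ is bounded by their $\chi^2$ divergence, which is the variance of an average of $M$ independent likelihood ratios. Thus $M\le e^{\beta^2}/\eps$, and
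\[
K_\eps(n)\le\eps^{-1}e^{\beta^2}\ell_n=o(\log n).
\]
Theorem~\ref{th:fast} gives the lower bound. Page's CuSum on coordinate $0$ attains it \cite{lorden}.
\end{proof}

In the second regime it is asymptotically best for a monotone chart to ignore the anomaly, however strong it is. The resulting loss, a factor $1+\beta^2/\beta_0^2$, can be arbitrarily large. The two regimes have the same growth function, and even the same law for the process $(Z_t(X_t))$ under $\Pb_1$. So neither of these determines what a recursive procedure can do.

\section{Conclusion}
\label{sec:concl}

The CuSum statistic for a non-stationary change has no recursion, but an asymptotically optimal procedure can have one. For changes that strengthen with age, one monotone statistic suffices. For changes of bounded strength, what monotone statistics can collect depends on how long a single density stays useful, and the dividing scale is $\log|\log\alpha|$ observations. We have not determined the delay in the critical case $\ell_k\sim c\log k$, and a gap remains between Example~\ref{ex:slow} and Theorem~\ref{th:gauss}. The decaying-mean example and the unknown post-change parameters of \cite{ltv} are also outside the present results.

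\appendix

\begin{proof}[Proof of Lemma~\ref{lem:fa}]
For one chart, let $R_0=0$ and $R_n=e^{G(W_{n-1},X_n)}$. Each $q_j/p_0$ has mean one under $p_0$, so
\[
\E_\infty[R_n\mid\Fc_{n-1}]=e^{W_{n-1}}=\max(R_{n-1},1)\le R_{n-1}+1 .
\]
The sum of these processes over the bank, minus $kn$, is therefore a supermartingale. The sum is at least $e^h$ at the alarm. Optional stopping at $\min(\tau,n)$ gives $e^h\Pb_\infty\{\tau\le n\}\le k\E_\infty\tau$. If $\E_\infty\tau<\infty$, the first assertion follows on letting $n\to\infty$, and otherwise it is trivial.

At time $\nu-1$ all the statistics are nonnegative. By monotonicity, the bank stops no later than it would if they were reset to zero. After a reset, the delay is independent of $\Fc_{\nu-1}$ and has the $\Pb_1$-law of $\tau$. Hence $\nu=1$ is the worst case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
(a) Let $n=\lceil2h/a+8s^2/a^2\rceil$. If the level is not reached in $n$ steps, then $\sum_{i\le n}\zeta_i<h-na\le-na/2$. By Chebyshev's inequality this has probability at most $4s^2/(na^2)\le1/2$. The same bound holds conditionally in each later block of $n$ steps, so the expected number of blocks is at most two.

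(b) For $0<\theta\le1/4$, Taylor's theorem and the bound $y^2\le32e^{|y|/4}$ give
\[
e^{\theta y}\le1+\theta y+\tfrac12\theta^2y^2e^{|y|/4}\le1+\theta y+16\theta^2e^{|y|/2}.
\]
Take $\theta=\min\{1/4,\eps/(32C)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Let $H(w)=\E_\infty e^{-\eps T_w}$, so that $e^U=1+H/\alpha$.

(a) For $w<h$, the Markov property gives $\av{H(F(w,\cdot))}{0}=e^\eps H(w)$. For $w\ge h$, the left side is at most $1=H(w)$. The assertion follows in both cases.

(b) On $\{\tau\ge\nu\}$, every chart is below its threshold at time $\nu-1$, and no chart raises an alarm before $\tau$. Hence
\[
\max_lH_l\big(W^{(l)}_{\nu-1}\big)\le\E_\infty\big[e^{-\eps(\tau-\nu+1)}\mid\Fc_{\nu-1}\big].
\]
By \eqref{eq:lai}, the mean of the right side given $\tau\ge\nu$ is at most $m\alpha+e^{-\eps m}\le(m+1)\alpha$. Since $\Pb_\nu$ and $\Pb_\infty$ agree on $\Fc_{\nu-1}$, the assertion follows.

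(c) Let $f_i(x)=\sup_{w\in\mathcal W_i}U(F(w,x))$. Choose a nondecreasing sequence in $\mathcal W_i$ that is eventually at least as large as any given point of $\mathcal W_i$. Both $U$ and $F(\cdot,x)$ are nondecreasing, so $f_i(x)$ is the increasing limit along this one sequence for every $x$. By (a) and monotone convergence, $\av{e^{f_i}}{0}\le e^{(i+2)\eps}$. Define
\[
q_i=z_i^{-1}\big(e^{f_i-(i+2)\eps}+\eps\big)p_0,
\]
where $z_i\le1+\eps$ is the normalizing constant. Then $q_i\ge\eps p_0/2$. For $w\in\mathcal W_i$,
\[
U(F(w,\cdot))-U(w)\le f_i-i\eps\le2\eps+\log z_i+\log(q_i/p_0)\le3\eps+\log(q_i/p_0).\qedhere
\]
\end{proof}

\end{document}
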